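\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cor}{\operatorname{cor}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{algo}{\begin{enumerate}\setlength{\itemsep}{0pt}}{\end{enumerate}\hrule}

\title{How Often Can a Sample Be Queried in Superposition?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many labelled examples are needed to simulate a quantum equivalence oracle for $k$ calls. The oracle must accept hypotheses whose absolute correlation with the target is at least $2\gamma$, and reject those for which it is at most $\gamma$. It keeps no record of earlier calls. The caller may know the target and may submit arbitrary Boolean functions of $n$ bits. For error probability $1/4$, $\gamma\le1/9$ and $2^n\ge(200k/\gamma)^2$, the answer is $\Theta(k/\gamma^2)$ if all calls apply the same unitary. It is $\Theta(\sqrt k/\gamma^2)$ if the calls are classical, and also if they are quantum but the oracle may toss new coins at every call. The lower bounds remain true when examples are replaced by quantum membership queries, or by the bits of an arbitrary sketch of the target.
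\end{abstract}

\section{Introduction}

In this paper we ask how long a classical sample stays reliable when a quantum algorithm consults it in superposition. The question comes from the quantum Harmonic Sieve {\tt QHS} of Jackson, Tamon and Yamakami \cite{jty}. Its weak learner, which follows Adcock and Cleve \cite{ac}, needs a unitary $U_{EQ}$ that flips the phase of every parity having large correlation with a reweighted target. In {\tt QHS} this unitary is simulated from one random sample. The size of the sample does not depend on the number of variables, and the same sample serves every Grover iteration of every boosting stage. We ask what such a simulation costs if it has to work for an arbitrary caller and arbitrary hypotheses.

For classical callers, sample reuse is the subject of adaptive data analysis \cite{dfh,hu}. Bassily et al.\ \cite{bns} showed that adding independent noise to empirical means answers $k$ adaptive questions to accuracy $\gamma$ from $\tilde O(\sqrt k/\gamma^2)$ examples. For an unknown distribution, Steinke and Ullman \cite{su} proved a lower bound of $\Omega(\sqrt k/\gamma)$, and Nissim et al.\ \cite{nss} obtained $\Omega(\sqrt k/\gamma^2)$ under a stronger accuracy requirement. Recent work improves the dependence on $\gamma$ for general interactive mechanisms; see \cite{gll} and \cite[Appendix E]{cs}. There are related attacks on linear sketches \cite{hw,cs}, and related bounds for classical questions about quantum data \cite{hlhp}.

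Calls in superposition raise two difficulties. The oracle cannot in general record a call without disturbing it, and a call can extract much more than one bit. For instance, the sign of an empirical correlation is a majority vote over the hidden sample points, and Krivcenko, Nguyen and de Wolf \cite{knw} learn the $m$ hidden variables of a majority with $O(\log m)$ quantum queries.

We distinguish two kinds of oracle. A {\em frozen} oracle, like $U_{EQ}$, applies the same unitary at all calls. This is what a caller needs in order to uncompute every answer. A {\em refreshed} oracle keeps its sample but tosses new coins at each call. For $\gamma\le1/9$, $2^n\ge(200k/\gamma)^2$ and error probability $1/4$, we find the optimal number of examples up to constant factors.
\begin{center}
\begin{tabular}{l|cc}
 & $k$ classical calls & $k$ quantum calls\\ \hline
frozen & $\Theta(\sqrt k/\gamma^2)$ & $\Theta(k/\gamma^2)$\\
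refreshed & $\Theta(\sqrt k/\gamma^2)$ & $\Theta(\sqrt k/\gamma^2)$
\end{tabular}
\end{center}
Thus every quantum call to a frozen oracle costs as many examples as a new classical estimate. Tossing new coins removes the whole quantum penalty. The upper bounds in the first column follow from \cite{bns} up to logarithmic factors. To our knowledge the second column is new, as are the lower bounds of the first column in this model.

Our upper bounds use a soft random threshold, a device that Linnartz and van Dijk \cite{lvd} proposed for watermark detectors. We analyze it with a purified oracle in the manner of Zhandry \cite{zh}; see also \cite{bel}. The gap between $k$ and $\sqrt k$ has the same origin as the gap between the Heisenberg and standard limits in metrology \cite{dkg}.

Our lower bounds come from algorithms that take one weak hypothesis and remove its correlation with the target while keeping it accepted. The classical algorithm is a random walk, in the spirit of the watermark attack of \cite{zef}. The quantum algorithm lets a register of qubits precess in a potential that rewards acceptance. An oracle that knows little about the target can extract little energy from this register, and this forces acceptance to persist. The principle is the passivity of thermal states \cite{pw}.

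Finally, we note two limits of these results. We count calls and examples, and make no claims about running time. Also, the lower bounds use arbitrary hypotheses. They do not show that {\tt QHS} fails, since it tests only reweighted parities.

\section{Preliminaries}

Let $N=2^n$ and let $\HH$ be the set of all functions from $\{0,1\}^n$ to $\{-1,+1\}$. For a {\em target} $f\in\HH$ and a {\em hypothesis} $h\in\HH$, put $\cor(h)=\frac1N\sum_xf(x)h(x)$. We call $h$ {\em heavy} if $|\cor(h)|\ge2\gamma$ and {\em light} if $|\cor(h)|\le\gamma$.

A {\em table} is a map $v:\HH\to\{0,1\}$. It {\em accepts} $h$ if $v(h)=1$. It {\em errs} at $h$ if $h$ is heavy and rejected, or light and accepted. A {\em call} to $v$ applies
\[
U_v\ket{h,b}=(-1)^{b\,v(h)}\ket{h,b},\qquad b\in\{0,1\}.
\]
A classical call returns $v(h)$ for one $h$, and can be simulated by one use of $U_v$.

A {\em scheme} first examines $f$ and produces a classical {\em key} $K$ from some finite set. The key specifies a distribution on tables. A {\em frozen} scheme draws one table from this distribution and uses it throughout. A {\em refreshed} scheme draws an independent table for each call. By putting the table into the key, we may view a frozen scheme as a refreshed one.

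The scheme has {\em cost} $m$ if the key is produced with at most $m$ quantum membership queries to $f$. A labelled example costs one query. Our lower bounds also hold if cost $m$ is instead defined by $I(K;f)\le m$ for uniformly random $f$. This covers any key consisting of independent coins and $m$ bits computed from $f$ and the coins. Mutual information $I$ and relative entropy $D(\cdot\|\cdot)$ are measured in nats.

A {\em caller} is an algorithm that may depend on $f$ but sees the key only through calls. It ends by naming a hypothesis. The scheme is {\em $(k,\delta)$-safe} if, for every $f$ and every caller making at most $k$ calls, the table that would serve the next call errs at the named hypothesis with probability at most $\delta$. Callers are quantum unless we say otherwise. For a real random variable $W$ we write $\|W\|_2=(\E W^2)^{1/2}$.

\section{A smoother sampling-based equivalence oracle}

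In this section we prove the upper bounds. Let $k\ge1$ and $0<\delta\le1/2$, and let $r$ be the least even integer with $r\ge\log_2(4/\delta)$. Put $\ell=\gamma/(3r+3)$. Define $\theta:\mathbb R\to[0,\pi/2]$ by convolving $\pi/2$ times the indicator of $\{|y|\ge3\gamma/2\}$ with $r+1$ copies of the uniform density on $[-\ell/2,\ell/2]$. Then
\[
\theta(y)=0\ \text{ if }|y|\le4\gamma/3,\qquad
\theta(y)=\pi/2\ \text{ if }|y|\ge5\gamma/3 .
\]
The function $\theta$ has $r$ continuous derivatives. Each differentiation turns one convolution into a difference quotient, so $|\theta^{(j)}|\le\frac\pi2(2/\ell)^j$ for $j\le r$.

The scheme {\tt SoftEQ} is shown in Figure~\ref{fig:soft}. Its tables can err at $h$ only if $|y_h-\cor(h)|>\gamma/3$.

\begin{figure}[ht]
{\bf Input:} Parameters $\gamma,\delta,m$ and uniform random examples of $f$

{\bf Output:} A random table $v$
\begin{algo}
\item Draw and label a sample $R=(x_1,\dots,x_m)$ of independent points.
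\item Define $y_h=\frac1m\sum_if(x_i)h(x_i)$ for all $h\in\HH$.
\item Independently for each $h$, set $v(h)=1$ with probability $\sin^2\theta(y_h)$.
\end{algo}
\caption{The scheme {\tt SoftEQ}. The frozen version runs line 3 once. The refreshed version runs it again for every call.}
\label{fig:soft}
\end{figure}

We first show that a caller's output depends smoothly on the empirical correlations. Fix $f$ and a caller, and assume without loss of generality that it makes exactly $k$ calls. For any $y\in\mathbb R^{\HH}$, let $p_h(y)$ be the probability that it names $h$ when line 3 is run with $y$. Put
\[
B=\frac{2\pi r}{\ell}=O(r^2/\gamma),\qquad
\Lambda=\begin{cases}kB&\text{in the frozen version,}\\ 2\sqrt k\,rB&\text{in the refreshed version.}\end{cases}
\]

\begin{lemma}\label{lem:smooth}
Let $0\le j\le r$, and let $\partial_1,\dots,\partial_j$ be derivatives along vectors $u_1,\dots,u_j\in[-1,1]^{\HH}$. Then $\sum_h|\partial_1\cdots\partial_jp_h(y)|\le4(2\Lambda)^j$ for all $y$.
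\end{lemma}

\begin{proof}
Represent a random table by one qubit for each $h$, in the state $\cos\theta(y_h)\ket0+\sin\theta(y_h)\ket1$. On $\ket{h,b}$, a call applies the Pauli operator $Z^b$ to qubit $h$. This is diagonal on the table register, so the caller's output has the correct distribution. Now rotate the basis of each table qubit so that its initial state becomes $\ket0$. In the new basis a call applies $F(y_h)^b$ to qubit $h$, where
\[
F(s)=\cos(2\theta(s))\,Z-\sin(2\theta(s))\,X .
\]

For $1\le j\le r$, the norm of $F^{(j)}$ equals $|(e^{2i\theta})^{(j)}|$. The chain rule writes this derivative as a sum over the at most $j^j$ partitions of $\{1,\dots,j\}$, with each term bounded by $\pi^j(2/\ell)^j$. Hence $\|F^{(j)}\|\le B^j$. A call is block diagonal in $(h,b)$, and block $(h,1)$ of its mixed derivative is $u_1(h)\cdots u_j(h)F^{(j)}(y_h)$. So every mixed derivative of order $j$ of a call has norm at most $B^j$.

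Defer the caller's measurements, and let $\psi_t(y)$ be the joint state after $t$ calls. We claim that all mixed derivatives of $\psi_k$ of order $j\le r$ have norm at most $2\Lambda^j$. In the frozen version the product rule gives the bound $(kB)^j$.

In the refreshed version a call is an isometry $V(y)$, which appends a new table register in the zero state and then acts as above. Since $F(s)\ket0$ is a real unit vector, it is orthogonal to its derivative. Therefore
\begin{equation}\label{eq:orth}
V^\dagger\,\partial_iV=0 .
\end{equation}
Put $\eta=rB/\Lambda=1/(2\sqrt k)$. Suppose that the derivatives of $\psi_{t-1}$ of each order $j\le r$ are bounded by $A\Lambda^j$. This holds for $\psi_0$ with $A=1$, and the caller's own unitaries preserve it. Expand $\partial_1\cdots\partial_j(V\psi_{t-1})$ by the product rule.
\begin{itemize}
\item The term with no derivative on $V$ has norm at most $A\Lambda^j$.
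\item The terms with one derivative on $V$ have total norm at most $\eta A\Lambda^j$. By (\ref{eq:orth}) they are orthogonal to the first term.
\item The other terms have total norm at most $A\Lambda^j\sum_{l\ge2}\eta^l/l!\le\eta^2A\Lambda^j$.
\end{itemize}
So a call multiplies $A$ by at most $\sqrt{1+\eta^2}+\eta^2\le1+1/(2k)$. After $k$ calls we have $A\le\sqrt e<2$, which proves the claim.

Finally, $p_h=\ip{\psi_k}{\Pi_h\psi_k}$ for orthogonal projections $\Pi_h$ that sum to the identity. The product rule splits $\partial_1\cdots\partial_jp_h$ into $2^j$ terms. By Cauchy--Schwarz, the absolute values of each term sum over $h$ to at most $4\Lambda^j$.
\end{proof}

The next lemma is a higher-moment form of the principle that stable algorithms generalize; compare \cite{bns}.

\begin{lemma}\label{lem:moment}
If $m\ge r$, the hypothesis $h$ named by the caller satisfies
\[
\E\,(y_h-\cor(h))^r\le4\Big(\frac{8\Lambda}m+4\sqrt{\frac rm}\Big)^r .
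\]
\end{lemma}

\begin{proof}
Put $w_i(h)=f(x_i)h(x_i)-\cor(h)$, so that $|w_i(h)|\le2$. The left side is the average, over uniformly random indices $i_1,\dots,i_r\in\{1,\dots,m\}$, of
\begin{equation}\label{eq:word}
\sum_h\E_R\big[p_h(y)\,w_{i_1}(h)\cdots w_{i_r}(h)\big].
\end{equation}
Let $J$ be the set of indices that occur exactly once, and let $\E_i$ denote averaging over $x_i$. For $i\in J$, the operator $\E_i$ annihilates the product of the $w$'s. These operators are commuting orthogonal projections. We may therefore replace $p_h$ in (\ref{eq:word}) by $\prod_{i\in J}(1-\E_i)p_h$.

The latter is an average of mixed differences of $p_h$ of order $|J|$. Replacing $x_i$ adds to $y$ a vector with entries in $[-2/m,2/m]$, and this vector does not depend on the other sample points. Write each mixed difference as an integral of a mixed derivative. Lemma~\ref{lem:smooth} then bounds (\ref{eq:word}) by $2^r\cdot4(4\Lambda/m)^{|J|}$.

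Now fix $j$ of the $r$ positions, and suppose that they are exactly the positions whose index occurs once. At least half of the other $r-j$ positions must repeat an earlier index. Each position does so with conditional probability at most $r/m$. A union bound over the set of repeating positions bounds the probability of this event by $2^{r-j}(r/m)^{(r-j)/2}$. The average of (\ref{eq:word}) is thus at most
\[
4\cdot2^r\sum_{j=0}^r\binom rj\Big(\frac{4\Lambda}m\Big)^j\Big(2\sqrt{\frac rm}\Big)^{r-j},
\]
which equals the stated bound.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $n$, $k\ge1$ and $0<\gamma,\delta\le1/2$, the scheme {\tt SoftEQ} is $(k,\delta)$-safe with
\begin{enumerate}
\item $m=O(k\log^2(1/\delta)/\gamma^2)$ examples in the frozen version;
\item $m=O(\sqrt k\log^3(1/\delta)/\gamma^2)$ examples in the refreshed version.
\end{enumerate}
Against classical callers the second bound also holds for the frozen version.
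\end{theorem}

\begin{proof}
Take $m\ge\max\{96\Lambda/\gamma,\ 48^2r/\gamma^2\}$. Then $8\Lambda/m+4\sqrt{r/m}\le\gamma/6$. Since $r$ is even, Lemma~\ref{lem:moment} and Markov's inequality give
\[
\Pr\big[\,|y_h-\cor(h)|>\gamma/3\,\big]\le4\cdot2^{-r}\le\delta .
\]
Outside this event no table errs at $h$. A classical caller of a frozen table never needs to repeat a call. Without repetitions, its answers have the same joint distribution with $R$ as in the refreshed version.
\end{proof}

\subsection{Replacing an Error-Free Oracle}

Safety concerns one named hypothesis. The hybrid argument of \cite{bbbv} extends it to a whole computation.

\begin{corollary}
Suppose that an algorithm makes $k$ calls and succeeds with probability at least $q$ for every table without errors. With the frozen {\tt SoftEQ} on $O(k\log^2(k/\delta)/\gamma^2)$ examples, it succeeds with probability at least $q-\delta$. If its guarantee holds for every sequence of $k$ tables without errors, then the refreshed version on $O(\sqrt k\log^3(k/\delta)/\gamma^2)$ examples suffices.
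\end{corollary}

\begin{proof}
Make the scheme $(k,(\delta/2k)^2)$-safe. Compare the real run with the run in which all erring entries have been corrected. Let $a_t$ be the norm of the part of the real state, just before call $t$, whose hypothesis is an erring entry. The two final states differ in norm by at most $2\sum_ta_t$. A caller may stop before call $t$ and measure its hypothesis register, so $\E a_t^2\le(\delta/2k)^2$. The expected distance between the final states is therefore at most $\delta$.
\end{proof}

This section used only that the sample points are independent and identically distributed and that $|f(x)h(x)|\le1$. It applies unchanged to any distribution on the domain and any finite family of $[-1,1]$-valued statistics, including reweighted parities.

\section{A classical forging algorithm}

In this section and the next we describe callers that produce a light hypothesis which the oracle accepts. Fix $\gamma\le1/9$ and a scheme of cost $m$, in either sense. Let $f$ be uniformly random, and put
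\[
L=1+\lfloor32400\,\gamma^2m\rfloor .
\]
Both callers use $f$ only through one weak hypothesis $g(x)=f(x)\xi_x$, where the $\xi_x$ are independent signs of mean $9\gamma$. Note that $g$ is uniform on $\HH$. The key carries much less information about $g$ than about $f$.

\begin{lemma}\label{lem:info}
$I(K;g)\le324\gamma^2m\le L/100$.
\end{lemma}

\begin{proof}
Order the domain and put $b_x=\E[f(x)\mid K,f_{<x}]$. A sign of mean $b$ has relative entropy between $b^2/2$ and $b^2$ with respect to a fair sign. We first show that $\sum_x\E b_x^2\le4m$. If $I(K;f)\le m$, this follows from the chain rule.

Suppose instead that $K$ is obtained by measuring the final state $\phi_f$ of an algorithm with $m$ queries. By Jensen's inequality, $\E b_x^2$ can only increase if we condition on all values of $f$ other than $f(x)$. Fix those values. Let $\phi_\pm$ be the two possible states, and let $q_\pm$ be the corresponding distributions of $K$. The mean square of the conditional bias of $f(x)$ is
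\[
\sum_\kappa\frac{(q_+(\kappa)-q_-(\kappa))^2}{2(q_+(\kappa)+q_-(\kappa))}
\le\sum_\kappa\Big(\sqrt{q_+(\kappa)}-\sqrt{q_-(\kappa)}\Big)^2
\le\|\phi_+-\phi_-\|^2 .
\]
The vector $\phi_f$ is a multilinear polynomial of degree at most $m$ in the values of $f$ \cite{bbc}. Denote its coefficients by $\hat\phi(S)$. Averaging over $f$ and summing over $x$, Parseval's identity gives $\sum_x\E b_x^2\le4\sum_S|S|\,\|\hat\phi(S)\|^2\le4m$.

Since the $\xi_x$ are independent of $(f,K)$, we have $\E[g(x)\mid K,g_{<x}]=9\gamma\,\E[b_x\mid K,g_{<x}]$. The chain rule and Jensen's inequality now give $I(K;g)\le81\gamma^2\sum_x\E b_x^2$.
\end{proof}

We will also use two consequences of Chebyshev's inequality.

\begin{lemma}\label{lem:cheb}
Let $N\ge100/\gamma^2$.
\begin{enumerate}
\item Suppose that the scheme is $(0,1/4)$-safe, that $h$ is chosen without calls, and that given $f$ the signs $f(x)h(x)$ are independent with a common mean of at least $3\gamma$. Then $h$ is accepted with probability at least $0.74$.
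\item A random hypothesis with $\|\cor(h)\|_2\le\gamma/10$ is light with probability at least $0.99$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first case $\cor(h)$ has variance at most $1/N$, so $h$ is heavy with probability at least $0.99$. It is heavy and rejected with probability at most $1/4$. The second statement is Markov's inequality for $\cor(h)^2$.
\end{proof}

For $\mu\in[-1,1]^N$, let $P_\mu$ be the distribution on $\HH$ under which the $h(x)$ are independent with means $\mu(x)$. Given the key, let $a(h)$ be the probability that a table accepts $h$, and put
\[
G(\mu)=\sum_hP_\mu(h)a(h).
\]
The algorithm {\tt Forge} of Figure~\ref{fig:forge} is a Gibbs sampler that favors large values of $G$.

\begin{figure}[ht]
{\bf Input:} Parameter $L$, weak hypothesis $g$, classical access to the oracle

{\bf Output:} A hypothesis $h$
\begin{algo}
\item Draw the $\mu_0(x)$ independently from the densities $(1+g(x)s)/2$, $s\in[-1,1]$.
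\item {\bf for} $t=1,\dots,T$, where $T=2(L+2)$, {\bf do}
\item \quad Repeat until $L$ hypotheses $h_1,\dots,h_L$ have been kept:
\item \qquad Draw $h\sim P_{\mu_{t-1}}$ and call the oracle on it.
\item \qquad Keep $h$ if it is accepted, and otherwise keep it with probability $1/2$.
\item \quad Draw $\mu_t$ from the density on $[-1,1]^N$ proportional to $\prod_jP_\mu(h_j)$.
\item {\bf return} $h\sim P_{\mu_T}$.
\end{algo}
\caption{The classical algorithm {\tt Forge}.}
\label{fig:forge}
\end{figure}

\begin{theorem}\label{thm:forge}
If $\gamma\le1/9$ and $N\ge(200L/\gamma)^2$, then no frozen or refreshed scheme of cost $m$ is $(120L^2,1/4)$-safe against classical callers.
\end{theorem}

\begin{proof}
It suffices to consider refreshed schemes. Suppose that the scheme is safe. We show that the output of {\tt Forge} is likely to be both accepted and light.

Fix the key, and let $\nu$ be the uniform distribution on $[-1,1]^N$. A kept hypothesis has distribution
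\begin{equation}\label{eq:kept}
P_\mu(h)\,\frac{1+a(h)}{1+G(\mu)}\le2P_\mu(h),
\end{equation}
where $\mu$ is the current point. So one stage samples in turn the two conditional distributions of the joint law proportional to $\nu(d\mu)\prod_jP_\mu(h_j)(1+a(h_j))$. It therefore preserves the marginal $\sigma(d\mu)\propto(1+G(\mu))^L\nu(d\mu)$.

Let $\rho_t$ be the law of $\mu_t$ given the key. Data processing gives $D(\rho_T\|\sigma)\le D(\rho_0\|\sigma)$. For any $\rho$,
\[
D(\rho\|\sigma)=D(\rho\|\nu)-L\,\E_\rho\ln(1+G)+\text{const}.
\]
The unconditional law of $\mu_0$ is $\nu$, so $\E_KD(\rho_0\|\nu)=I(K;\mu_0)\le I(K;g)$. Using $D(\rho_T\|\nu)\ge0$ and Lemma~\ref{lem:info}, we obtain
\[
\E\ln(1+G(\mu_T))\ge\E\ln(1+G(\mu_0))-0.01 .
\]
Given $g$, the mean of $\mu_0(x)$ is $g(x)/3$. Thus Lemma~\ref{lem:cheb} applies to $h\sim P_{\mu_0}$ and gives $\E G(\mu_0)\ge0.74$. By concavity, $\ln(1+\E G(\mu_T))\ge0.74\ln2-0.01$. Hence the output is accepted with probability at least $0.65$.

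Next put $c_t=\frac1N\sum_xf(x)\mu_t(x)$. In line 6 the coordinates are independent rescaled beta variables, with means $\sum_jh_j(x)/(L+2)$. Hence
\[
\Big\|c_t-\frac1{L+2}\sum_j\cor(h_j)\Big\|_2\le\frac1{\sqrt N}.
\]
By (\ref{eq:kept}) we also have $\|\cor(h_j)-c_{t-1}\|_2\le\sqrt{2/N}$. It follows that
\[
\|c_t\|_2\le\frac L{L+2}\,\|c_{t-1}\|_2+\frac3{\sqrt N}.
\]
Since $\|c_0\|_2\le3\gamma+N^{-1/2}$, the output satisfies
\[
\|\cor(h)\|_2\le e^{-4}\Big(3\gamma+\frac1{\sqrt N}\Big)+\frac{3(L+2)}{2\sqrt N}+\frac1{\sqrt N}
\le0.06\gamma+\frac{6L}{\sqrt N}\le\frac\gamma{10}.
\]
So it is light with probability at least $0.99$.

The expected number of calls is at most $2LT\le12L^2$. Stopping after $120L^2$ calls changes the run with probability at most $0.1$. The table then errs with probability at least $0.65-0.01-0.1>1/4$, a contradiction.
\end{proof}

\section{A query-efficient quantum forging algorithm}

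We now reduce the number of calls from $O(L^2)$ to $O(L)$ for a frozen scheme. Include the table $v$ in the key, so that $G(\mu)=\sum_hP_\mu(h)v(h)$.

The algorithm uses one qubit for each $x\in\{0,1\}^n$, with Pauli operators $X_x,Y_x,Z_x$. Its standard basis consists of the vectors $\ket z$ with $z\in\{-1,+1\}^N$ and $Z_x\ket z=z(x)\ket z$. Define
\begin{equation}\label{eq:ham}
H_0=-\frac12\sum_xX_x,\qquad \Gamma\ket z=G(z/2)\ket z,\qquad H=H_0-L\,\Gamma .
\end{equation}
Figure~\ref{fig:qforge} gives the algorithm {\tt QForge} in continuous time. We analyze this form first and implement it with calls afterwards.

\begin{figure}[ht]
{\bf Input:} Parameter $L$, weak hypothesis $g$, the unitary $U_v$

{\bf Output:} A hypothesis $h$
\begin{algo}
\item Prepare the pure product state $\psi$ whose qubit $x$ has density matrix $\frac12\big(1+\frac35X_x+\frac45g(x)Z_x\big)$.
\item Apply $e^{-iH\pi/2}$, with $H$ as in (\ref{eq:ham}).
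\item Measure in the standard basis to obtain $z$.
\item {\bf return} $h\sim P_{z/2}$.
\end{algo}
\caption{The quantum algorithm {\tt QForge}.}
\label{fig:qforge}
\end{figure}

\begin{lemma}\label{lem:accept}
If $N\ge100/\gamma^2$ and the scheme is $(0,1/4)$-safe, then the output of {\tt QForge} is accepted with probability at least $0.73$.
\end{lemma}

\begin{proof}
Averaged over the uniform $g$, the initial state is
\[
\tau=\bigotimes_x\tfrac12\big(1+\tfrac35X_x\big)=\frac{e^{-\beta H_0}}{\tr e^{-\beta H_0}},\qquad\beta=\ln4>1 .
\]
Let $\rho_0$ be its average conditional on the key. Monotonicity of quantum relative entropy under the preparation in line 1 gives $\E_KD(\rho_0\|\tau)\le I(K;g)\le L/100$.

The key determines $H$. So the conditional state after line 2 is $\rho_1=e^{-iH\pi/2}\rho_0e^{iH\pi/2}$. This state has the same von Neumann entropy $S$ as $\rho_0$, and the same expectation of $H$. Since $D(\rho\|\tau)=-S(\rho)+\beta\tr(\rho H_0)+\text{const}$, we get
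\[
D(\rho_1\|\tau)-D(\rho_0\|\tau)=\beta\tr\big((\rho_1-\rho_0)H_0\big)=\beta L\tr\big((\rho_1-\rho_0)\Gamma\big).
\]
Relative entropy is nonnegative, and therefore
\[
\E\tr(\rho_1\Gamma)\ge\E\tr(\rho_0\Gamma)-0.01 .
\]
The left side is the probability that the output is accepted. The expectation on the right is the same probability when line 2 is skipped. In that case the signs $f(x)h(x)$ are independent given $f$, with mean $9\gamma\cdot\frac45\cdot\frac12>3\gamma$. Lemma~\ref{lem:cheb} completes the proof.
\end{proof}

Although the potential keeps the hypothesis accepted, it is too weak to stop the register as a whole from making a quarter turn.

\begin{lemma}\label{lem:light}
For every $f$, $g$ and $v$, the output of {\tt QForge} satisfies $\|\cor(h)\|_2\le2L/\sqrt N$.
\end{lemma}

\begin{proof}
Put $M_Z=\frac1N\sum_xf(x)Z_x$ and $M_Y=\frac1N\sum_xf(x)Y_x$. We first bound the commutator $[\Gamma,M_Y]$. Its only nonzero entries join a string $z$ to a string that differs from it in one position $x$. Since $G$ is multilinear, such an entry has modulus $|\partial_xG(z/2)|/N$, where $\partial_x$ is the partial derivative in $\mu(x)$.

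Under $P_\mu$ the functions $(h(x)-\mu(x))/\sqrt{1-\mu(x)^2}$ are orthonormal and have mean zero. Their inner products with $v$ are $\sqrt{1-\mu(x)^2}\,\partial_xG(\mu)$. The variance of $v$ is at most $1/4$, so Bessel's inequality gives $\sum_x(\partial_xG(z/2))^2\le1/3$. By Cauchy--Schwarz, every absolute row sum and column sum of the commutator is at most $N^{-1/2}$. Hence $\|[\Gamma,M_Y]\|\le N^{-1/2}$.

Write $O(t)=e^{iHt}Oe^{-iHt}$ for an operator $O$. Since $\Gamma$ commutes with $M_Z$, the Pauli relations give
\[
M_Z'(t)=-M_Y(t),\qquad M_Y'(t)=M_Z(t)-iL[\Gamma,M_Y](t).
\]
Solving these equations, we find
\[
M_Z(\pi/2)=-M_Y+iL\int_0^{\pi/2}\cos t\;[\Gamma,M_Y](t)\,dt .
\]
Each $Y_x$ has mean zero in the product state $\psi$, so $\|M_Y\psi\|=N^{-1/2}$. Therefore $\|M_Z(\pi/2)\psi\|\le(1+L)/\sqrt N$. This norm is the root mean square of $\frac1N\sum_xf(x)z(x)$ in line 3. Given $z$, the mean of $\cor(h)$ is half of this average, and its variance is at most $1/N$. Thus $\|\cor(h)\|_2\le(L+3)/(2\sqrt N)\le2L/\sqrt N$.
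\end{proof}

\subsection{From Continuous Time to Oracle Calls}

Continuous-time and discrete queries are known to be equivalent up to constant factors \cite{lmr}. For completeness we prove the case we need, using the catalyst construction of Belovs and Yolcu \cite{by}.

\begin{lemma}\label{lem:calls}
For every $g$ and $k\ge1$ there is an algorithm with $k$ calls whose output, for every table $v$, is within total variation distance $2\sqrt{L/k}$ of the output of {\tt QForge}.
\end{lemma}

\begin{proof}
Let $\psi_v(t)=e^{-iHt}\psi$ be the evolution for table $v$, and put $\phi_v=\psi_v(\pi/2)$. Define $Q_h\ket z=P_{z/2}(h)\ket z$. Then $\sum_hQ_h$ is the identity and $\Gamma=\sum_hv(h)Q_h$. Inner products are conjugate linear in the first argument. For two tables $u$ and $v$, the Schr\"odinger equation gives
\begin{equation}\label{eq:gram}
\ip{\phi_u}{\phi_v}-1=iL\int_0^{\pi/2}\sum_h(v(h)-u(h))\,\ip{\psi_u(t)}{Q_h\psi_v(t)}\,dt .
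\end{equation}
Regard the function
\[
w_v(t)=\sqrt{L/2}\,\sum_h(-i)^{v(h)}\,\ket{h,1}\otimes Q_h^{1/2}\psi_v(t),\qquad0\le t\le\pi/2,
\]
as a single vector with the $L^2$ inner product. Then $\|w_v\|^2=\pi L/4\le L$. There are finitely many tables and hypotheses, so these vectors fit in the query register together with a workspace of finite dimension.

For $d\in\{-1,0,1\}$ we have $i^d-(-i)^d=2id$. Hence the right side of (\ref{eq:gram}) equals $\ip{U_uw_u}{U_vw_v}-\ip{w_u}{w_v}$. In other words, the families $(\psi\oplus U_vw_v)_v$ and $(\phi_v\oplus w_v)_v$ have the same Gram matrix. So a single unitary $W$, independent of $v$, maps each vector of the first family to the corresponding vector of the second.

Take the direct sum of $k$ copies of the space of $\psi$ and one copy of the space of the $w_v$. For $j=1,\dots,k$, apply $U_v$ to the last summand, and then apply $W$ to summand $j$ together with the last summand. The other summands avoid the call by setting $b=0$. This procedure maps
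\[
k^{-1/2}(\psi,\dots,\psi,w_v)\quad\text{to}\quad k^{-1/2}(\phi_v,\dots,\phi_v,w_v).
\]
Run it instead on the unit vector $k^{-1/2}(\psi,\dots,\psi,0)$, which does not depend on $v$. By unitarity the result is within $2\|w_v\|/\sqrt k$ of $k^{-1/2}(\phi_v,\dots,\phi_v,0)$. Measure which summand is occupied and continue with line 3, returning an arbitrary hypothesis if it is the last one. The distance between two unit vectors bounds the total variation distance between their measurement outcomes.
\end{proof}

\begin{theorem}\label{thm:qforge}
If $\gamma\le1/9$ and $N\ge(200L/\gamma)^2$, then no frozen scheme of cost $m$ is $(400L,1/4)$-safe.
\end{theorem}

\begin{proof}
Suppose that the scheme is safe. By Lemmas~\ref{lem:cheb}, \ref{lem:accept} and \ref{lem:light}, the output of {\tt QForge} is accepted and light with probability at least $0.72$. Lemma~\ref{lem:calls} with $k=400L$ gives a caller for which this probability is at least $0.62$, a contradiction.
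\end{proof}

\section{Lower bounds}

It remains to turn the two forging algorithms into bounds on the cost.

\begin{theorem}\label{thm:lower}
Let $0<\gamma\le1/9$, $k\ge1$ and $2^n\ge(200k/\gamma)^2$. Consider a scheme of cost $m$, measured either in quantum membership queries or in mutual information.
\begin{enumerate}
\item If it is frozen or refreshed, and $(k,1/4)$-safe against classical callers, then $m=\Omega(\sqrt k/\gamma^2)$.
\item If it is frozen and $(k,1/4)$-safe against quantum callers, then $m=\Omega(k/\gamma^2)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In both cases the scheme is $(0,1/4)$-safe. By Lemma~\ref{lem:cheb}, the weak hypothesis $g$ is accepted with probability at least $0.74$. An independent uniform hypothesis $g'$ is light with probability at least $0.99$, so it is accepted with probability at most $0.26$. The pairs $(K,g)$ and $(K,g')$ are thus at total variation distance at least $0.48$. Pinsker's inequality and Lemma~\ref{lem:info} give $324\gamma^2m\ge2(0.48)^2$. Consequently $L=O(\gamma^2m)$.

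If $L\ge k$, both statements follow. Otherwise $N\ge(200L/\gamma)^2$. Then Theorem~\ref{thm:forge} gives $k<120L^2$ in the first case, and Theorem~\ref{thm:qforge} gives $k<400L$ in the second.
\end{proof}

Theorem~\ref{thm:upper} with $\delta=1/4$ matches these bounds using only classical random examples. This establishes all four entries of the table in the introduction.

\end{document}
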